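# A Quasi-Polynomial Universal Generator for Discrete Log-Concave Distributions of Lorentzian Type

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a black-box generator for all denormalized Lorentzian distributions with finite support in $\mathbb Z^n$. This class extends discrete log-concavity to random vectors and contains the homogeneous strongly log-concave distributions. The input is a routine for the weights, a mode, a box of width $N$ containing the support, and a bound $B$ on the logarithm of the ratio of two positive weights. In real arithmetic the generator is exact, and its expected time is $\ell^{O(\log\log N)}$, where $\ell=n+\log_2N+\log_2B$. The general methods known to us need time polynomial in $N$, which is exponential in the length of the input. The normalizing constant can be approximated in quasi-polynomial time as well.

**AMS Subject Classification:** 65C10, 68Q25, 68W20.

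**Key Words:** Random vector generation, Lorentzian polynomials, rejection method, approximate counting.

## 1. Introduction

The inequality $p_k^2\ge p_{k-1}p_{k+1}$ says that a certain $2\times2$ matrix has at most one positive eigenvalue. In this form log-concavity extends to random vectors. Let $e_1,\dots,e_n$ be the unit vectors. A function $c:\mathbb Z^n\to[0,\infty)$ with finite nonempty support is *denormalized Lorentzian* (DL) if it has the following two properties.

(A) If $x,y$ are in the support and $x_i>y_i$, then $x-e_i+e_j$ is in the support for some $j$ with $x_j<y_j$.

(B) For every $y\in\mathbb Z^n$, the matrix $\big(c(y+e_i+e_j)\big)_{i,j}$ has at most one positive eigenvalue.

Property (A) is called M-convexity, and it forces a constant coordinate sum. The distribution belonging to $c$ is $c/Z(c)$, where $Z(c)=\sum_xc(x)$. A distribution on $\mathbb Z^d$ is brought into this form by appending the coordinate $-(x_1+\dots+x_d)$. For $d=1$ we obtain exactly the log-concave distributions on finite intervals.

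The name is taken from [4]. After a shift into the nonnegative orthant, (A) and (B) say that $\sum_xc(x)z^x/x!$ is a Lorentzian polynomial [3, Theorem 2.25]. By [3], the class includes:

- the multinomial and multivariate hypergeometric distributions, also when conditioned on an M-convex set;
- the weights $e^{-V}$ for every M-convex function $V$ with finite domain;
- the mixed volumes of convex bodies;
- the coefficients of all homogeneous strongly log-concave polynomials.

It is also closed under convolution and under merging coordinates [3], [4].

For $d=1$, the universal generators of Devroye [9] and Hörmann [11] run in bounded expected time, given the mode and the probabilities. In higher dimensions the general tool is the basis-exchange walk [1], [8]. It is applied to integer vectors by splitting every coordinate into unit elements [15]; the same splitting is used in [5]. The birth-death chain of [6] also moves one unit at a time. The cost is therefore polynomial in the range $N$ of the coordinates, much as if a binomial variate were generated by counting coin flips. For counting the common integer bases of two polymatroids, without weights, the preprint [19] achieves time polynomial in $\log N$. We know of no comparable result for general Lorentzian weights.

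We show that every DL distribution can be generated in time quasi-polynomial in $n$, $\log N$ and $\log B$. Here $B$ bounds the logarithm of the ratio of two positive weights, and one point of the support must be given. The generator is exact if a mode or $Z(c)$ is known.

## 2. The Method

Smoothing with gamma densities turns a DL function on $\{0,\dots,N\}^n$ into a continuous log-concave function with the same total mass. One value of the smoothed function is essentially the sum of another DL function over a window of width about $\sqrt N$. The DL property is invariant under shifts, whereas the amount of smoothing depends on the distance from the origin. So we can move the window to the origin and smooth again, on a much finer scale. After $O(\log\log N)$ rounds the window is small enough for the basis-exchange walk.

This recursion is our main idea. The use of gamma integrals to cancel factorials in counting problems goes back at least to Barvinok [2].

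We count as one step each evaluation of $\log c$, each uniform random number, and each operation on real numbers, including floor, $\exp$, $\log$ and $\log\Gamma$. A box has *width* $N$ if its longest side has length $N$. The *spread* of $c$ is the largest value of $\log(c(x)/c(y))$ on the support. For $N,B\ge3$ put
$$\ell=n+\log_2N+\log_2B,\qquad T=\ell^{\,C\log(2+\log N/\log \ell)},$$
where $C$ is a sufficiently large absolute constant. Thus $T=\ell^{O(\log\log N)}$.

**Theorem 1:** Let a DL function $c$ be given by an evaluation routine, a point of its support, a box of width at most $N$ containing the support, and a bound $B$ on its spread. Let $0<\eta\le1/2$. In expected time $T\eta^{-C}$ one can compute a positive estimate of $Z(c)$ whose relative error is at most $\eta$ with probability at least $1-\eta$.

For the proof we increase $\ell$ to an integer above a large absolute constant. This changes only $C$. We put $D=\ell(\ell+1)$.

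An *instance* consists of a DL function on $\mathbb Z^n$, a box containing its support, and a point of the support. It is *admissible* if the width is at most $2^\ell$ and the spread is at most $8^\ell$. The box then has at most $2^D$ points. A *crude estimate* of $Z(c)$ is one that is correct up to a factor 2 with probability at least $3/4$. An estimation procedure returns 1 if it meets an undefined operation or obtains a nonpositive result.

We begin with closure properties known from [3].

**Lemma 1:** If $c$ is DL, then so are

(a) its translates;

(b) the product $c(x)w(x_i)$, unless it is zero, where $w$ is a log-concave sequence whose support is an interval;

(c) the powers $c^\beta$ for $0\le\beta\le1$, where $c^0$ is the indicator of the support.

**Proof:** Part (a) is clear, and so is property (A) in (b) and (c). Let $M$ be the matrix in (B).

For (b), take $i=1$ and write $w_k=w(y_1+k)$. If $w_0=0$, the new quadratic form vanishes on a coordinate hyperplane, so it has at most one positive eigenvalue. Otherwise the new matrix is
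$$w_0\,\Delta M\Delta-(w_1^2/w_0-w_2)M_{11}e_1e_1^\top,\qquad \Delta=\mathrm{diag}(w_1/w_0,1,\dots,1),$$
and the subtracted matrix is positive semidefinite.

For (c), assume $M\ne0$ and delete its zero rows and columns. Put $r=M\mathbf 1$ and $\sigma=\mathbf 1^\top M\mathbf 1>0$. By (B), $M$ is negative semidefinite on the hyperplane orthogonal to $r$. Hence $rr^\top/\sigma-M$ is positive semidefinite, and
$$M_{ij}=\frac{r_ir_j}{\sigma}(1-K_{ij})$$
with $K$ positive semidefinite. Since $M_{ii}\ge0$, we have $K_{ii}\le1$ and so $|K_{ij}|\le1$. For $0<\beta\le1$, the binomial series $(1-t)^\beta=1-\sum_{k\ge1}b_kt^k$ converges on $[-1,1]$ and has $b_k\ge0$. By Schur's product theorem, $(M_{ij}^\beta)$ is a matrix of rank one minus a positive semidefinite matrix. The case $\beta=0$ is a limit. □

Now let the support of $c$ lie in $\{0,\dots,N\}^n$. For $z$ in the positive orthant define
$$\varphi_x(z)=\prod_{i=1}^n\frac{z_i^{x_i}e^{-z_i}}{x_i!},\qquad F(z)=\sum_xc(x)\varphi_x(z),$$
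and put $F=0$ elsewhere. Given $R,\zeta>0$, let $\tilde F(z)$ be the same sum restricted to $\|x-z\|_\infty\le R$. We put $\tilde F(z)=0$ if some $z_i<\zeta$.

**Lemma 2:** The function $F$ is log-concave, and
$$\int F=Z(c),\qquad \int(F-\tilde F)\le\Big(\frac{n(N+2)}{R^2}+n\zeta\Big)Z(c).$$
Every nonzero value of $\tilde F$ is the sum of a DL function on a box of width at most $2R$.

**Proof:** A Lorentzian polynomial is log-concave on the positive orthant [3, Theorem 2.30], and $F$ is such a polynomial times $e^{-\sum z_i}$.

The function $\varphi_x$ is the density of independent gamma variables $Y_i$ with shapes $x_i+1$. They satisfy $E(Y_i-x_i)^2=x_i+2$, and their densities are at most 1. This gives the value of $\int F$ and, by Markov's inequality, the bound on $\int(F-\tilde F)$. The last assertion follows from Lemma 1(b). □

We shall often need a point of the support inside a given sub-box. The function that equals the $\ell_1$-distance to the sub-box on the support, and $+\infty$ elsewhere, is M-convex [18, Chapter 6]. Given one point of its domain, an M-convex function can be minimized in time polynomial in $n$ and the logarithm of the width [20]. So in time $\ell^{O(1)}$ we find such a point or learn that there is none.

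The *tree* of an instance is obtained by repeatedly halving a longest side of the box and discarding boxes that miss the support. Its leaves are the points of the support, and for an admissible instance its depth is at most $D$. We write $Z(v)$ for the sum of $c$ over the box $v$. The next lemma is the argument of Sinclair and Jerrum [21]. It prevents the required accuracy from growing along the recursion.

**Lemma 3:** For an admissible instance, $Z(c)$ can be estimated with relative error $\eta$ and failure probability $\eta$ using $(\ell/\eta)^{O(1)}$ steps and $(\ell/\eta)^{O(1)}$ crude estimates for restrictions of $c$ to sub-boxes.

**Proof:** We may assume that the root is not a leaf. Give the edge from a node $v$ to its parent a weight $\hat Z(v)$. At a leaf this is the exact value. Elsewhere it is the median of $O(D+\log(1/\eta))$ crude estimates, computed when first needed and then stored. With probability at least $1-\eta/2$, the weights of all edges are correct up to a factor 2. Assume this.

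Consider the lazy random walk with these edge weights. Let $\pi$ be its stationary law and $W\le2DZ(c)$ the total weight. If $W_0\ge Z(c)/2$ is the weight of the edges at the root, then
$$\pi(\text{root})=\frac{W_0}{2W}\ge\frac1{8D},\qquad \pi(\text{leaves})=\frac{Z(c)}{2W}\ge\frac1{4D}.$$
The subtree with top node $v$ has stationary mass at most $8D\hat Z(v)/(2W)$. Cauchy–Schwarz along the paths to the root therefore gives, for every function $g$,
$$\mathrm{Var}_\pi g\le 8D^2\sum_{v\ne\text{root}}\frac{\hat Z(v)}{2W}\big(g(v)-g(\text{parent of }v)\big)^2.$$
So the spectral gap is at least $1/(16D^2)$. Polynomially many walks of polynomial length, started at the root, estimate both $\pi(\text{root})$ and $\pi(\text{leaves})$ with relative error $\eta/4$ and total failure probability $\eta/2$. Now use $Z(c)=W_0\,\pi(\text{leaves})/\pi(\text{root})$. □

The recursion will end with the following lemma.

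**Lemma 4:** An admissible instance of width $N\ge1$ has a crude estimate computable in time $(\ell N)^{O(1)}$.

**Proof:** Shift the box into $\{0,\dots,N\}^n$. Put $L=nN^2$ and
$$c'(x)=c(x)\prod_i\frac{L^{x_i}L!}{(L+x_i)!}.$$
Then $c/e\le c'\le c$, because $\sum_ix_i(x_i+1)/(2L)\le1$. The polynomial $\sum_xc'(x)z^{x+L\mathbf 1}$ is Lorentzian, because a translate of $c$ is DL and $\sum_i x_i$ is constant on the support.

Take $n$ blocks of $L+N$ elements. Give a set with $L+x_i$ elements in block $i$ the weight $c'(x)/\prod_i\binom{L+N}{L+x_i}$. This is the polarization of our polynomial, so it defines a homogeneous strongly log-concave distribution $\mu$ [3, Proposition 3.1 and Theorem 2.30].

For such a distribution on sets of size $r$, the basis-exchange walk comes within total variation distance $\varepsilon$ of $\mu$ in $O\big(r\log\log(3/\mu_{\min})+r\log(1/\varepsilon)\big)$ steps, where $\mu_{\min}$ is the least positive probability [8]. Here $r\le n(L+N)$ and $\log\log(3/\mu_{\min})=O(\ell)$. Accepting the resulting $x$ with probability $c(x)/(e\,c'(x))$ gives an approximate generator for $c$. The same works for every restriction of $c$ to a sub-box.

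We finish as in [13]. Starting at the root, draw $D^4$ samples from the current box, each with total variation error $D^{-6}$. Move to the child that received more of them, and record its relative frequency. With probability at least $3/4$, every recorded frequency is within $1/(10D)$ of the true share. The frequencies are at least $1/2$. So the value of $c$ at the final leaf, divided by their product, is then within a factor 2 of $Z(c)$. □

We come to the main step. It uses annealing with repeated rounding, as in [16], together with the following two facts.

- The *Metropolis ball walk* for a density $f$ proposes a uniform point $z'$ in a ball around the current point $z$, and accepts with probability $\min(1,f(z')/f(z))$. Suppose that $f$ is log-concave, the eigenvalues of its covariance lie in $[1/2,2]$, and the starting density is at most $Hf$. With a suitable radius depending on $n,H,\varepsilon$, the walk is within total variation distance $\varepsilon$ of $f$ after $(nH/\varepsilon)^{O(1)}$ steps [17, Theorem 2.2].
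- An affine function $\xi$ of a log-concave random vector satisfies $E\xi^4=O((E\xi^2)^2)$, with an absolute constant (Borell's lemma).

**Lemma 5:** There is an absolute constant $A\ge1$ with the following property. For an admissible instance of width $N>\ell^{4A}$, a crude estimate can be computed with $\ell^A$ expected steps and at most $\ell^A$ crude estimates for other instances. These have width at most $N^{3/4}$, and their spread exceeds that of the given instance by at most $4^\ell$.

**Proof:** Shift the box into $\{0,\dots,N\}^n$. Let $x^0$ be the given point of the support, and put $a=D^{-2}$.

*The schedule.* We form a sequence $c_0,\dots,c_m=c$ in three parts.

1. Take $c^0(x)e^{-\lambda\|x-x^0\|_1}$. Start with $\lambda=2D$ and divide $\lambda$ by $1+a$ until $\lambda\le1/(2DnN)$.
2. Take the indicator $c^0$ of the support.
3. Take $c^\beta$. Start with the largest integer power $\beta$ of $1+a$ below $1/(2D\,8^\ell)$, and multiply $\beta$ by $1+a$ until $\beta=1$.

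All these functions are DL by Lemma 1, and $m=O(D^2\ell)$.

Let $q,q'$ be the distributions belonging to two neighbours, in either order. We claim that $\sum q^2/q'\le1+1/D$. Suppose first that $q'$ is proportional to $q^{1+a}$. The support has at most $2^D$ points, so
$$2^{-1/D}\le\sum q^{1+a}\le1,\qquad \sum q^{1-a}\le2^{1/D}.$$
Hence $q'\le2^{1/D}q$ and $\sum q^2/q'\le2^{1/D}$, which covers both orders. In the two pairs that contain the indicator, the ratio of the probabilities is at most $e^{1/(2D)}$. The claim follows.

Let $F_j$ be the smoothed version of $c_j$, and let $f_j=F_j/Z(c_j)$. By Cauchy–Schwarz, $(\sum q\varphi_x)^2/\sum q'\varphi_x\le\sum(q^2/q')\varphi_x$. Therefore
$$\int f_j^2/f_{j+1}\le1+1/D,\qquad \int f_{j+1}^2/f_j\le1+1/D.\tag{1}$$
Also $1\le Z(c_0)\le1+e^{-D}$, and $f_0$ is within total variation distance $e^{-D}$ of $\varphi_{x^0}$.

*The procedure with exact values of $F_j$.* Put
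$$k=\ell m(m^2+n^2),\qquad \varepsilon=1/(\ell m^2k),\qquad H=4/\varepsilon,$$
and let $t$ be the number of ball-walk steps required for this $H$ and $\varepsilon$. Generate $mk$ independent points from $\varphi_{x^0}$; a gamma variate costs bounded expected time.

In stage $j=0,\dots,m-1$, remove $k$ of the points. Compute their sample covariance and the mean of $F_{j+1}/F_j$ over them. Then move every remaining point by $t$ steps of the ball walk for $f_{j+1}$, in coordinates in which this sample covariance is the identity. The estimate is the product of the $m$ means.

Suppose that the points entering stage $j$ are independent with density $f_j$. By (1) and Chebyshev's inequality, the mean estimates $Z(c_{j+1})/Z(c_j)$ with relative error at most $1/(10m)$, except with probability $O(m^2/k)$.

Work in coordinates in which $f_j$ has mean zero and identity covariance. By the fourth-moment bound, the sample covariance is within $1/10$ of the identity in operator norm, except with probability $O(n^2/k)$. By (1), every function $g$ satisfies
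$$|E_{f_{j+1}}g-E_{f_j}g|\le(\mathrm{Var}_{f_j}g/D)^{1/2}.$$
Applied to linear functions and their squares, this shows that the covariance of $f_{j+1}$ is within $O(D^{-1/2})$ of the identity. So the covariance hypothesis for the ball walk holds.

By (1), the set $\{f_j>2f_{j+1}/\varepsilon\}$ has $f_j$-probability at most $\varepsilon$. Conditioned on its complement, $f_j$ is at most $Hf_{j+1}$. Thus, given the removed points, the moved points can be coupled with independent samples from $f_{j+1}$, with failure probability at most $2\varepsilon$ for each point.

We apply these couplings stage by stage. The total probability of all exceptional events is $O(1/\ell)+mke^{-D}$. Outside these events the estimate is within a factor $1.2$ of $Z(c)$.

*Replacing the exact values.* Put
$$\eta=\frac1{\ell Hm^2kt},\qquad R=\eta^{-2}\sqrt{2n(N+2)},\qquad \zeta=\frac{\eta^4}{2n}.$$
Whenever $F_j(z)$ is needed, we use an estimate of $\tilde F_j(z)$ instead. Whether this value is zero is decided exactly. Otherwise Lemmas 2 and 3 give an estimate with relative error $\eta$ and failure probability $\eta$. There are $O(m^2kt)$ such estimates, so all are accurate except with probability $O(1/\ell)$.

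Let $E_j=\{\tilde F_j<(1-\eta)F_j\}$. Lemma 2 gives $f_j(E_j)\le\eta^3$, and then (1) gives $f_j(E_{j+1})\le(2\eta^3)^{1/2}\le\eta$. An accurate estimate is at most $(1+\eta)F_j$ everywhere, and at least $(1-2\eta)F_j$ outside $E_j$. Hence each mean changes only by a factor $1+O(\eta)$, except with probability $2k\eta$.

Next, run the exact and the approximate walk of stage $j$ with the same random numbers, starting from the conditioned density above. At every time the exact walk has density at most $Hf_{j+1}$. Consider a step from $z$ with proposal $z'$.

- The event $z\in E_{j+1}$ has probability at most $H\eta$.
- If neither point lies in $E_{j+1}$, the two acceptance probabilities differ by $O(\eta)$.
- If only $z'$ lies in $E_{j+1}$, both acceptance probabilities are at most twice the exact one. The exact walk moves into $E_{j+1}$ with probability at most $H\eta$.

So the walks separate at a given step with probability $O(H\eta)$. There are at most $m^2kt$ steps in all, which gives a total of $O(1/\ell)$. The approximate procedure therefore yields a crude estimate.

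*The new instances.* The numbers $m,k,t,H$ and $1/\eta$ are bounded by fixed powers of $\ell$. Choose $A$ so that the work and the number of crude estimates are at most $\ell^A$, and so that $2R\le\ell^A\sqrt N$. Then $2R\le N^{3/4}$.

Each $c_j$ has spread at most that of $c$, or at most $2DnN$. If $\tilde F_j(z)\ne0$, then $\zeta\le z_i\le2N$ for all $i$, so the factor $\varphi_x(z)$ adds at most $3\ell nN$ to the spread. Finally, $2DnN+3\ell nN\le4^\ell$. □

**Proof of Theorem 1:** Apply Lemma 5 recursively until the width is at most $\ell^{4A}$, and then apply Lemma 4. A box with only one point is evaluated directly.

Each level multiplies the logarithm of the width by at most $3/4$. So the depth is $O(\log(2+\log N/\log\ell))$, which is $O(\log\ell)$. The spread stays below $2^\ell+O(4^\ell\log\ell)\le8^\ell$, so all instances are admissible.

One evaluation of any function that occurs costs one evaluation of $c$ and $\ell^{O(1)}$ further steps. Each level multiplies the cost by $\ell^{O(1)}$. A last application of Lemma 3 gives accuracy $\eta$. □

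Estimates of $Z(v)$ define a dominating distribution on the tree, as in [13]. With small probability the estimates are wrong and domination fails. We repair this by a rarely executed exhaustive computation, a device also used in [10]. The failure probabilities are unknown here, so we combine it with a Bernoulli factory and the union sampling of [14].

**Theorem 2:** Let $c$ be given as in Theorem 1.

(a) If a mode or the value $Z(c)$ is also known, a random vector with distribution exactly $c/Z(c)$ can be generated in expected time $T$. The expected number of iterations is less than $1.1$.

(b) Without this information, a random vector within total variation distance $\varepsilon\in(0,1/2]$ of $c/Z(c)$ can be generated in expected time $T\log(1/\varepsilon)$.

**Proof:** (a) We know a number $b$ with $\max c\le b\le Z(c)$. Put $\eta=1/(100D)$ and $s=4D$.

A *table* consists of $2s-1$ independent runs of the estimator of Theorem 1 for every node $v$ of the tree. Let $\hat Z(v)$ be their median. A run is *wrong* if its relative error exceeds $\eta$. A *witness* is a pair $(v,I)$, where $I$ is a set of $s$ runs at $v$ that are all wrong.

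Given a table, descend from the root, choosing each child with probability proportional to its estimate. Let $q(x)$ be the probability of reaching $x$, and put $G=1.05\max(\hat Z(\text{root}),b)$. If there is no witness, all medians have relative error at most $\eta$. In that case
$$q(x)\ge(1-2\eta)^D\frac{c(x)}{Z(c)}\ge\frac{c(x)}G,\qquad G\le1.07\,Z(c).\tag{2}$$

An *ordinary trial* draws a table, draws $x$ from $q$, and accepts with probability $\min(1,c(x)/(Gq(x)))$. It returns $x$ with probability $E\min(q(x),c(x)/G)$. Only $O(D)$ nodes of the table have to be computed.

Put
$$\delta=2^{D+1}\binom{2s-1}{s}8^{-s}\le2^{D-s},\qquad \kappa=2^D\delta.$$
The tree has fewer than $2^{D+1}$ nodes, so a table has a witness with probability at most $\delta$.

A *repair trial* first computes every $Z(v)$ by exhaustive summation. It can then recognize wrong runs. From independent coins with an unknown probability $p\le1/16$ of heads, one can produce a coin with probability $8p$ of heads using $O(1)$ expected flips [12]. Such a procedure almost surely does not answer heads before it has seen a head, as one sees by letting $p\to0$.

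We apply it with "the run is wrong" as heads. If it answers heads, we keep the value of the first wrong run. Otherwise we abandon the trial. The value kept has a sub-probability law with density $8\cdot\mathbf 1\{\text{wrong}\}$ relative to an ordinary run.

The repair trial now chooses one of $2^{D+1}$ labels uniformly, and is abandoned unless the label belongs to a node $v$. It chooses a uniform set $I$ of $s$ runs at $v$. These runs are generated as just described, and the rest of the table is generated in the ordinary way. The table is kept with probability one over its number of witnesses.

Summing over $(v,I)$ shows that the table kept has density $\delta^{-1}\mathbf 1\{\text{there is a witness}\}$ relative to an ordinary table. The trial then returns $x$ with probability $2^{-D}(c(x)/G-q(x))^+$. These probabilities have sum at most 1, because $G\ge\max c$.

In each iteration we perform a repair trial with probability $\kappa/(1+\kappa)$, and an ordinary trial otherwise. By (2), $(c(x)/G-q(x))^+$ vanishes when there is no witness. So one iteration returns $x$ with probability
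$$\frac{E\min(q(x),c(x)/G)+E(c(x)/G-q(x))^+}{1+\kappa}=c(x)\,\frac{E(1/G)}{1+\kappa}.$$
This is proportional to $c(x)$, which proves exactness. An iteration succeeds with probability at least $(1-\delta)/(1.07(1+\kappa))>1/1.1$.

An ordinary trial uses $O(Ds)$ runs. A repair trial uses $O(2^Ds)$ runs in expectation and $2^D\ell^{O(1)}$ further steps, but it occurs with probability at most $\kappa\le2^{-2D}$. Wald's identity gives the time bound, after enlarging $C$.

(b) Use only ordinary trials, with $b=0$ and $s=4D+\lceil\log_2(1/\varepsilon)\rceil$. Tables without a witness contribute a measure proportional to $c$, of mass at least $0.9$. The other tables contribute mass at most $\delta$. The total variation error is therefore at most $\delta/0.9\le\varepsilon$. □

## 3. The Algorithm

We collect the steps for the case in which a mode or $Z(c)$ is known. The parameters are those of the proofs above.

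**Procedure CRUDE:**

1: [*Small boxes*] If the width is at most $\ell^{4A}$, return the estimate of Lemma 4.

2: [*Shift and schedule*] Move the lower corner of the box to the origin. Form $c_0,\dots,c_m$ and generate $mk$ points from $\varphi_{x^0}$.

3: [*Annealing*] Carry out the $m$ stages of Lemma 5. Whenever $F_j(z)$ is needed, estimate $\tilde F_j(z)$ by the tree walk of Lemma 3. This calls CRUDE on sub-boxes of the window around $z$.

4: Return the product of the $m$ means.

One *run* at a node is the tree walk of Lemma 3 for that box, using CRUDE, with $\eta=1/(100D)$.

**Algorithm DLG:**

1: [*Set-up*] Set $b\leftarrow c(\text{mode})$, or $b\leftarrow Z(c)$ if this is known. Compute $D$, $s$ and $\kappa$.

2: [*Variate generation*]

2.0: With probability $\kappa/(1+\kappa)$ go to step 2.4.

2.1: [*Root*] Set $v\leftarrow$ the root and $q\leftarrow1$. Let $\hat Z(v)$ be the median of $2s-1$ new runs. Set $G\leftarrow1.05\max(\hat Z(v),b)$.

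2.2: [*Descent*] While $v$ is not a leaf, compute such a median for each child. Choose a child with probability proportional to its median, multiply $q$ by this probability, and replace $v$ by the child.

2.3: [*Acceptance test*] Let $x$ be the leaf reached, and generate a uniform random number $U$. If $UGq\le c(x)$ return $x$, else go to step 2.0.

2.4: [*Repair*] Perform the repair trial of Theorem 2. If it yields a point return it, else go to step 2.0.

**Remark:** The shift in step 2 of CRUDE is essential. Without it the gamma variables in a window could still have variance of order $N$, and the next window would be no smaller.

## 4. Comparison of algorithms

Assume $\log B=O(n+\log N)$. For $N=n^h$ with $2\le h\le n$, the bounds for methods with unit steps are $n^{O(h)}$, while Algorithm DLG needs time $n^{O(\log h)}$. For $N=2^n$ the comparison is between $2^{O(n)}$ and $n^{O(\log n)}$. For unweighted polymatroid counting the polynomial bound of [19] is better than ours, and for $d=1$ the generators of [9] and [11] are far better.

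The following examples show why three simpler approaches do not cover the class.

*Longer exchange steps.* Let $n=3$ and $(a_1,a_2,a_3)=N^{-1/2}(1,0,-1)$. On the integer points of $[-N,N]^3$ with coordinate sum zero, put
$$c(x)=\prod_{i,j}(1-a_ia_j)^{x_ix_j/2}.$$
Before restriction to the box, each nonzero matrix in (B) is a diagonal scaling of $(1-a_ia_j)_{i,j}$. So $c$ is DL by the argument of Lemma 1(b). With $u=x_1-x_3$ and $v=x_1+x_3$,
$$\log c(x)=-\frac{u^2}{4}\log\frac{N+1}{N-1}+\frac{v^2}{4}\log(1-N^{-2}).$$
Hence $Eu^2=O(N)$, while $\mathrm{Var}\,v$ is of order $N^2$. A move that changes only two coordinates changes $v$ by no more than it changes $u$, in absolute value. Testing with $v$ shows that every reversible chain made of such moves has spectral gap $O(1/N)$, however long its steps are.

*Treating $c$ as a continuous log-concave function.* Toss a fair coin a number of times that is uniform on $\{0,\dots,N\}$. The numbers $a$ of heads and $b$ of tails have weights
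$$c(-a,-b,a+b)=2^{-a-b}\binom{a+b}{a}.$$
This function is DL. To check (B), omit the power of 2 and the bound $N$, as the argument of Lemma 1(b) allows. The upper left $2\times2$ block has at most one positive eigenvalue, since a row of binomial coefficients is log-concave. Unless this block is zero, Pascal's rule makes the third row the sum of the first two. In both cases (B) holds.

On the diagonal $a=b$ the weights are of order $(a+1)^{-1/2}$. Interpolating between $a=0$ and $a=\lfloor N/2\rfloor$ shows that any log-concave majorant is at least a positive constant at $a=\lfloor N/\log N\rfloor$. There it exceeds $c$ by a factor of order at least $\sqrt{N/\log N}$. So $c$ is not within a bounded factor of any log-concave function.

*A time bound independent of $N$.* If the set-up is counted, such a bound is impossible already for $d=2$, even with normalized probabilities and a known mode. The argument is analogous to the one for unnormalized distributions in [7].

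For $j=1,\dots,h$, take the uniform distribution on the integer points of $[0,2^j)\times[0,2^{h-j})$. All these distributions have the mode 0, and their probabilities take only the values 0 and $2^{-h}$. With its random numbers fixed, a generator therefore has at most $2^r$ possible outputs within $r$ evaluations. The events $\{2^{j-1}\le x_1<2^j\}$ are disjoint, and the $j$-th has probability $1/2$ under the $j$-th distribution. Averaging over $j$ shows that, for some $j$, an exact generator needs more than $\lfloor\log_2h\rfloor-2$ evaluations with probability at least $1/4$. The expected time is thus at least of order $\log\log N$.

## 5. Conclusions

Conditions (A) and (B) suffice for a universal generator whose expected time is quasi-polynomial in $n$, $\log N$ and $\log B$. The generator is exact when a mode or the normalizing constant is known. The result is theoretical: the constant in the exponent is large, and we have not implemented the algorithm. We have not obtained polynomial time, and we do not know whether the factor $\log\log N$ in the exponent can be removed.
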